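\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\uncut}{uncut}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\indeg}{in}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ee}{\mathbf{e}}

\title{Tight Bounds for Learning-Augmented $k$-Clustering in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given cluster labels with error rate $\alpha$, one can approximate $k$-means within $1+O(\alpha)$ in Euclidean space and, by a result of Fan and Shin, within $1+O(\sqrt\alpha)$ in general metrics. We determine how far the second bound can be improved in each normed space. For every efficiently computable norm $X$ in high dimension, the best polynomial-time ratio is $1+\Theta(\rho_{X^*}(\sqrt\alpha))$, where $\rho_{X^*}$ is the modulus of smoothness of the dual norm and the constants are absolute. The square root can therefore be beaten exactly in the uniformly convex spaces. We prove a corresponding formula for every power $q\ge1$ of the distance. When centers must be input points, as in graph clustering, we show that the ratio $1+O(\alpha^{1/q})$ cannot be improved in any norm, including the Euclidean one. The lower bounds hold in dimension $O(\log k)$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For $\ell_p$ in unrestricted dimension they need only $\mathrm P\ne\mathrm{NP}$. As a by-product, $k$-means and $k$-median are hard to approximate in every norm, with a gap that does not depend on the norm.
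\end{abstract}

\section{Introduction}

The $k$-clustering problem asks for $k$ centers that minimize the sum of the $q$-th powers of the distances from the data points to their nearest centers. The cases $q=1$ and $q=2$ are $k$-median and $k$-means. Euclidean $k$-means is APX-hard \citep{ACKS15,LSW17}, and inapproximability results are known for both objectives in $\ell_1$, $\ell_2$ and $\ell_\infty$ \citep{CK19,CKL20,CKL21,BGJ20}. These reductions are tailored to the norm at hand. They also need the dimension to grow, since bounded doubling dimension permits an approximation scheme \citep{FRS19}.

Predictions offer a way around this hardness. In the model of \citet{EFSWZ22}, each point comes with a label, and each label has precision and recall at least $1-\alpha$ with respect to a good clustering. They obtained the ratio $1+O(\alpha)$ for Euclidean $k$-means with large clusters, and \citet{GLNS22} studied closely related noise models. \citet{NCN23} removed the size assumption and reached $1+O(\alpha)$ for $k$-median too. Later work improved the constants and running times \citep{HFHZXW25,CSMD26}.

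\citet{FS25} took the model beyond Euclidean space. On an arbitrary weighted graph, with centers chosen among the vertices, they achieve $1+O(\alpha^{1/q})$ for $q=1,2$. For $k$-means the excess over $1$, which we call the \emph{loss}, thus grows from $\alpha$ to $\sqrt\alpha$. The lower bounds of \citet{EFSWZ22} and \citet{FS25} do not explain this growth, as they apply only to algorithms that read few labels. The hardness result of \citet{GLNS22} concerns a model without a per-cluster error guarantee. Two questions remain:
\begin{enumerate}
\item Which property of a space decides whether the loss is $\alpha$, $\sqrt\alpha$, or something in between?
\item Graph clustering gives up both Euclidean distances and the freedom to put a center anywhere. Is the second change alone enough to force the square root?
\end{enumerate}

We answer the first question for all normed spaces, and the second in the affirmative.
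\begin{enumerate}
\item \textbf{A Lower Bound for Every Norm.} We define a function $\Lambda_{X,q}$ that measures how flat $\|\cdot\|^q$ can be along a segment. In every norm $X$, a loss of $\Omega(\Lambda_{X,q}(\alpha^{1/q}))$ is unavoidable in polynomial time (Theorem~\ref{thm:lower}). This is our main result. It applies to algorithms that see all points and all labels.
\item \textbf{A Matching Algorithm.} The trimming step of Fan and Shin, followed by one convex minimization, has loss $O(\Lambda_{X,q}(\alpha^{1/q}))$ (Theorem~\ref{thm:upper}). For $k$-means, $\Lambda_{X,2}$ agrees up to absolute constants with the modulus of smoothness $\rho_{X^*}$ of the dual norm.
\item \textbf{Tightness for Graph Clustering.} If centers must be input points, the optimal loss is $\Theta(\alpha^{1/q})$ in every norm. In particular, the guarantee of Fan and Shin has the right order already on complete graphs with Euclidean edge lengths.
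\end{enumerate}

Table~\ref{tab} lists the main cases. For example, the optimal $k$-means loss in $\ell_4$ is $\Theta(\alpha^{2/3})$. Ignoring the labels, we also obtain hardness of approximation for ordinary $k$-clustering in every norm (Corollary~\ref{cor:apx}). To our knowledge, this was known only for particular norms.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Centers & Objective & Norm & Order of the optimal loss\\
\hline
anywhere & $k$-means & any $X$ & $\rho_{X^*}(\sqrt\alpha)$\\
anywhere & $k$-means & $\ell_p$, $1<p\le2$ & $\alpha$\\
anywhere & $k$-means & $\ell_p$, $2\le p<\infty$ & $\alpha^{p/(2p-2)}$\\
anywhere & $k$-means & $\ell_1$, $\ell_\infty$ & $\sqrt\alpha$\\
anywhere & $k$-median & any $X$ & $\alpha$\\
input points & any $q\ge1$ & any $X$ & $\alpha^{1/q}$\\
\hline
\end{tabular}
\caption{Matching upper and lower bounds. In the $\ell_p$ rows, constants may depend on $p$.}
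\label{tab}
\end{table}

\subsection*{High-level Idea}

Scale a cluster so that its average cost is $1$. An $\alpha$ fraction of its points may lie at distance about $\alpha^{-1/q}$. If we move the center by a vector $y$, these points can change the average cost by about $\alpha^{1/q}\|y\|$. The other points resist the move, but only as strongly as $\|\cdot\|^q$ is convex. The function $\Lambda_{X,q}$ records the largest possible excess of the first effect over the second. The upper bound follows this reasoning directly.

For the lower bound, one ambiguous cluster is not enough: the algorithm sees the whole input, so the ambiguity must encode a hard problem. We take a direction $u$ in which $\|\cdot\|^q$ is nearly flat and give each cluster many points whose total cost barely changes as the center slides along $u$. These points make the predictor accurate and reveal almost nothing about how far to slide. A few distant points, each shared by two clusters, then turn the choice of slides into a maximum cut problem.

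The difficulty is to place the distant points in a norm about which we know nothing. Each must be equidistant from its two clusters, be farther from all other clusters, and pull both centers almost exactly along $u$. The distant points must also be spread out, or a single center could serve all of them. We obtain these properties by sampling from a suitably chosen slice of the unit ball and applying the sharp form of Young's convolution inequality.

\section{Preliminary}

\subsection{Problem Definition}

Let $X=(\R^d,\|\cdot\|)$ with $d\ge2$, and fix a rational $q\ge1$. Given a finite multiset $\cP\subset\R^d$, we seek a list $C$ of $k$ centers minimizing
\[
\cost(\cP,C)=\sum_{x\in\cP}\min_{c\in C}\|x-c\|^q .
\]
With \emph{free centers}, $C$ is arbitrary. With \emph{vertex centers}, every center must be a point of $\cP$. The second variant is the problem of \citet{FS25} on the complete graph over $\cP$. In both variants $\OPT$ denotes the minimum cost.

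Complexity statements refer to an \emph{efficient family} $(X_d)_{d\ge2}$, with one norm on each $\R^d$. This means that the norm of a rational vector can be computed to any given number of bits in polynomial time, and that it is within a factor $2^{\mathrm{poly}(d)}$ of the Euclidean norm. The norms in different dimensions need not be related.

\subsection*{Learning-Augmented Setting}

A predictor gives a partition $P_1,\dots,P_k$ of $\cP$. It has \emph{error rate at most $\alpha$} with respect to a reference clustering $P_1^*,\dots,P_k^*$ if
\[
|P_i\cap P_i^*|\ge(1-\alpha)\max(|P_i|,|P_i^*|)\qquad\text{for all }i .
\]
Throughout, $\alpha\in(0,1/4]$ is rational. Our upper bound compares with the cost of an arbitrary reference clustering. In our lower bound the reference clustering is optimal, so the bound also applies when a $(1+\alpha)$-approximate reference is allowed, as in \citet{FS25}.

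\subsection*{Useful Notations}

\begin{itemize}
\item A pair $(w,y)$ of vectors is \emph{admissible} if $\|w+y\|\le1$ and $\|w-y\|\le1$. This implies $\|w\|,\|y\|\le1$.
\item The \emph{convexity defect} is $\Delta(w,y)=\frac12(\|w+y\|^q+\|w-y\|^q)-\|w\|^q\ge0$.
\item The \emph{flatness} of $X$ at $\tau>0$ is
\[
\Lambda(\tau)=\Lambda_{X,q}(\tau)=\max\{\tau\|y\|-\Delta(w,y):(w,y)\text{ admissible}\}.
\]
\item The \emph{modulus of smoothness} of the dual space is
\[
\rho_{X^*}(\tau)=\sup\{\tfrac12(\|f+\tau g\|_*+\|f-\tau g\|_*)-1:\|f\|_*=\|g\|_*=1\}.
\]
\item The coordinate vectors are $\ee_1,\ee_2,\dots$
\end{itemize}

\begin{lemma}\label{lem:basic}
The function $\Lambda$ is nondecreasing, and $\Lambda(j\tau)\le j^2\Lambda(\tau)$ for every integer $j\ge1$. For $\tau\le1$ we have $\tau^2/9\le\Lambda(\tau)\le\tau$.
\end{lemma}

\begin{proof}
Monotonicity and $\Lambda(\tau)\le\tau$ are immediate. Let $(w,y)$ attain $\Lambda(j\tau)$. Summing second differences gives
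\[
\Delta(w,y)=\sum_{|i|<j}(j-|i|)\,\Delta(w+iy/j,\;y/j).
\]
The weights add up to $j^2$, and all pairs on the right are admissible. One of them has defect at most $\Delta(w,y)/j^2$, so $\Lambda(\tau)\ge\tau\|y\|/j-\Delta(w,y)/j^2=\Lambda(j\tau)/j^2$. Finally, $w=0$ and $\|y\|=1$ show that $\Lambda(2)\ge1$. Taking $j=\lceil2/\tau\rceil\le3/\tau$ gives $\Lambda(\tau)\ge\tau^2/9$.
\end{proof}

The next lemma translates our two theorems into Table~\ref{tab}.

\begin{lemma}\label{lem:values}
Let $0<\tau\le1$.
\begin{enumerate}
\item[(a)] If $q=1$, then $\Lambda(\tau)\ge\tau/2$. If $X$ is $\ell_1^d$ or $\ell_\infty^d$, then $\Lambda(\tau)=\tau$ for every $q$.
\item[(b)] If $q=2$, then $\Lambda(\tau)=\Theta(\rho_{X^*}(\tau))$, with absolute constants.
\item[(c)] If $X=\ell_p^d$ with $1<p<\infty$, and $q>1$, then $\Lambda(\tau)=\Theta_{p,q}(\tau^{r/(r-1)})$, where $r=\max(2,p,q)$.
\end{enumerate}
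\end{lemma}

\begin{proof}
(a) For $q=1$, take $w=y$ of norm $1/2$. In $\ell_1^d$ and $\ell_\infty^d$, take for $[w-y,w+y]$ a segment of length $2$ on the unit sphere. The defect is zero in both cases.

(b) Write $\rho=\rho_{X^*}$. We use two classical facts, valid in every space of dimension at least two \citep[Section~1.e]{Figiel76,LT79}. First, $\rho(t)\ge\sqrt{1+t^2}-1$. Second, $\rho(t')/t'^2\le c_0\,\rho(t)/t^2$ for $0<t\le t'$, where $c_0$ is absolute. As in the duality formula of \citet{Lin63}, we start from the identity
\begin{equation}\label{eq:dual}
f(w)+t\,g(y)=\tfrac12\big[(f+tg)(w+y)+(f-tg)(w-y)\big].
\end{equation}
Maximizing over unit functionals and admissible pairs gives
\begin{equation}\label{eq:primal}
\rho(t)=\sup\{\|w\|+t\|y\|-1:(w,y)\text{ admissible}\}.
\end{equation}
Admissible pairs have $\Delta(w,y)\le1-\|w\|^2\le2(1-\|w\|)$. Hence $2\rho(\tau)\le\Lambda(2\tau)\le4\Lambda(\tau)$.

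Conversely, let $(w,y)\ne(0,0)$ be admissible and write $\|w\pm y\|=m\pm s$. Then $\|w\|\le m\le1$ and $\Delta(w,y)=s^2+m^2-\|w\|^2$. Choose unit functionals with $f(w)=\|w\|$ and $g(y)=\|y\|$. By \eqref{eq:dual}, $\|w\|+t\|y\|\le m(1+\rho(t))+t|s|$. Set $t=\tau/m$, multiply by $m$, and use $\tau|s|\le s^2+\tau^2/4$:
\[
\tau\|y\|\le m^2-\|w\|^2+m^2\rho(\tau/m)+s^2+\tau^2/4\le\Delta(w,y)+(c_0+1)\rho(\tau).
\]

(c) For $0<s\le1/4$, the admissible pairs
\begin{equation}\label{eq:pairs}
(\ee_1/2,\,s\ee_1),\qquad(\ee_1/2,\,s\ee_2),\qquad(0,\,s\ee_1)
\end{equation}
have defects $O(s^2)$, $O(s^p)$ and $s^q$. Taking $s$ to be a small multiple of $\tau^{1/(r-1)}$ proves the lower bound.

For the upper bound, write $\Delta_a$ for the defect with exponent $a$, and let $r_0=\max(2,p)$. Clarkson's inequality for $p\ge2$ and the $2$-uniform convexity inequality for $p\le2$ state that $\Delta_{r_0}(w,y)\ge\min(1,p-1)\|y\|^{r_0}$; see \citet{BCL94}. The power mean inequality and the superadditivity of $t^{r/r_0}$ then give $\Delta_r(w,y)=\Omega(\|y\|^r)$. With $K=\frac{r(r-1)}{q(q-1)}$, the function $Kt^q-t^r$ is convex and nondecreasing on $[0,1]$. So $K\Delta_q\ge\Delta_r$ on admissible pairs, and $\Lambda(\tau)\le\max_{s\ge0}(\tau s-\Omega(s^r))=O(\tau^{r/(r-1)})$.
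\end{proof}

Suppose the $X_d$ are increasing subspaces with dense union in a Banach space $Y$. By \eqref{eq:primal}, $\rho_{X_d^*}$ increases to $\rho_{Y^*}$. Moreover, $\rho_{Y^*}(\tau)=o(\tau)$ if and only if $Y$ is uniformly convex \citep[Section~1.e]{LT79}. This is the sense in which a $k$-means loss of $o(\sqrt\alpha)$ characterizes uniform convexity.

\section{Learning-Augmented $k$-Clustering Algorithm in Normed Spaces}

\noindent Comparison with Prior Work:
Steps 2 and 3 below are the trimming rule of \citet{FS25}, with candidate centers taken from the predicted cluster. \citet{NCN23} use a coordinate-wise version of that rule. Step 4 optimizes over the whole space, which lets the analysis test the midpoint between the computed center and the true one. Controlling a minimizer through convexity is standard for Fr\'echet means; see \citet{BLOR25} for trimmed estimators under contamination. Our purpose here is to get a bound that assumes nothing about the norm and matches Section~\ref{sec:lower}.

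\begin{algorithm}[H]
\caption{Trim and recenter}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE{Predicted clusters $P_1,\dots,P_k$ and an error bound $\alpha$}
\FOR{$i=1$ to $k$}
\STATE{For each $x\in P_i$, let $B_x$ be the $\lceil(1-\alpha)|P_i|\rceil$ points of $P_i$ nearest to $x$.}
\STATE{Let $B$ be the set $B_x$ with the smallest value of $\cost(B_x,x)$.}
\STATE{Find $c_i\in\R^d$ with $\cost(B,c_i)\le(1+\alpha^2)\min_a\cost(B,a)$.}
\ENDFOR
\STATE{\textbf{Return} $c_1,\dots,c_k$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In every normed space $X$, given a predictor with error rate at most $\alpha\le1/4$, Algorithm~\ref{alg} returns free centers whose cost is at most $1+O_q(\Lambda_{X,q}(\alpha^{1/q}))$ times the cost of the reference clustering. On an efficient family it runs in polynomial time.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

Step 4 is trivial if all points of $B$ coincide. Otherwise it is a convex minimization whose value is at least $(\operatorname{diam}(B)/2)^q$, and the ellipsoid method reaches the required accuracy in polynomial time \citep{GLS88}.

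Fix a label with a nonempty cluster and drop its index. Let $c$ be the computed center, let $c^*$ be an optimal center of $P^*$, and put $\Phi=\cost(P^*,c^*)$ and $\tau=\alpha^{1/q}$. The theorem follows by summing Lemma~\ref{lem:cluster} over the labels.

\begin{lemma}\label{lem:trim}
We have $\min_a\cost(B,a)\le2^q\Phi$.
\end{lemma}

\begin{proof}
Let $x_0$ be the point of $P\cap P^*$ nearest to $c^*$. Every $x\in P\cap P^*$ satisfies $\|x-x_0\|\le2\|x-c^*\|$. Since $|P\cap P^*|\ge|B_{x_0}|$, we get $\cost(B_{x_0},x_0)\le2^q\Phi$. The value selected in Step 3 is no larger.
\end{proof}

\begin{lemma}\label{lem:cluster}
We have $\cost(P^*,c)\le(1+O_q(\Lambda(\tau)))\,\Phi$.
\end{lemma}

\begin{proof}
Let $n_0=\max(|P|,|P^*|)$ and $R=B\cap P^*$. Then
\[
|B\setminus R|\le\alpha n_0,\qquad|P^*\setminus R|\le2\alpha n_0,\qquad|R|\ge(1-2\alpha)n_0\ge n_0/2 .
\]
If $\Phi=0$, both $c$ and $c^*$ coincide with every point of $R$, and we are done. Otherwise rescale so that $\Phi=n_0$, and write $F(S,a)=\cost(S,a)/n_0$. Lemma~\ref{lem:trim} gives $F(B,c)\le4^q$ and $F(B,c)\le F(B,a)+2^q\tau^2$ for all $a$. Let $D=\|c-c^*\|$. Minkowski's inequality on $R$ gives $2^{-1/q}D\le4+1$, so $D\le10$.

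Suppose that $|S|\le2\alpha n_0$, $F(S,a)\le4^q$ and $\|a'-a\|\le D$. Then $F(S,a')^{1/q}\le F(S,a)^{1/q}+2\tau D\le24$, and so
\begin{equation}\label{eq:move}
F(S,a')-F(S,a)\le K\tau D,\qquad K=2q\cdot24^{q-1}.
\end{equation}
Let $z=(c+c^*)/2$ and $\eta=K\tau D+2^q\tau^2$. Combine the near-optimality of $c$ with \eqref{eq:move} for $S=B\setminus R$, and the optimality of $c^*$ with \eqref{eq:move} for $S=P^*\setminus R$. This yields
\begin{equation}\label{eq:three}
F(R,c)-F(R,c^*)\le\eta,\qquad F(R,c)-F(R,z)\le\eta,\qquad F(R,c^*)-F(R,z)\le\eta .
\end{equation}
The first inequality, together with \eqref{eq:move} for $P^*\setminus R$, gives
\begin{equation}\label{eq:loss}
F(P^*,c)\le1+2\eta .
\end{equation}

It remains to bound $\tau D$. Let $y=(c-c^*)/2$. By the last two inequalities in \eqref{eq:three}, the average of $\Delta(z-x,y)$ over $x\in R$ is at most $2\eta$. The average of $\|x-c\|^q+\|x-c^*\|^q$ is at most $2(4^q+1)$. By Markov's inequality, some $x\in R$ exceeds neither bound by more than a factor $3$. For this $x$, both distances are at most $30$. The pair $((z-x)/30,\,y/30)$ is therefore admissible and has defect at most $\eta$. For every integer $j\ge1$, Lemma~\ref{lem:basic} gives
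\[
j\tau D/60\le\eta+\Lambda(j\tau)\le K\tau D+2^q\tau^2+j^2\Lambda(\tau).
\]
Take $j=\lceil60(K+1)\rceil$. Since $\tau^2\le9\Lambda(\tau)$, we obtain $\tau D=O_q(\Lambda(\tau))$ and $\eta=O_q(\Lambda(\tau))$.
\end{proof}

Inequality \eqref{eq:loss} does not use the midpoint. It remains true for vertex centers if Step 4 minimizes over $\cP$. With $D\le10$, it recovers the loss $O_q(\alpha^{1/q})$ of \citet{FS25}, now for all $q\ge1$.

\section{Approximation Lower Bound}\label{sec:lower}

We reduce from two problems on simple graphs $G=([n],E)$ with all degrees in $\{1,2,3\}$. Let $\vc(G)$ be the size of a minimum vertex cover, and let $\uncut(G)$ be the least number of monochromatic edges in a $2$-coloring. Vertex cover and maximum cut are APX-hard on these graphs \citep{AK00}, and both optima are at least $|E|/3$. Hence there is an absolute $\kappa\in(0,1)$ such that estimating either $\vc(G)$ or $\uncut(G)$ within an additive $\kappa|E|$ is NP-hard.

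\citet{ACKS15} represent an edge $ij$ by the Euclidean point $\ee_i+\ee_j$. We first construct vectors that can play the role of the $\ee_i$ in an arbitrary norm.

\subsection{A Substitute for the Coordinate Vectors}

Let $u$ be a unit vector, $\xi\in(0,1)$, $L\ge3$ an odd integer, and $0<\gamma\le1/L$. Call an integer vector \emph{short} if it has at most four nonzero entries, each of absolute value at most $L$. Unit vectors $x_1,\dots,x_n$ form a \emph{$(u,\xi,L,\gamma)$-frame} if:
\begin{enumerate}
\item[(F1)] $\|x_i-su\|\le1-(1-\xi/L)s$ for all $i$ and all $s\in[0,\gamma]$;
\item[(F2)] $\|\sum_iz_ix_i\|\ge1+5\gamma$ for every short $z$ with $\sum_iz_i=1$ that is not a coordinate vector;
\item[(F3)] $\|\sum_iz_ix_i\|\ge10\|z\|_\infty/L$ for every short $z$ with $\sum_iz_i=0$.
\end{enumerate}
Property (F1) asks the $x_i$ to be aligned with $u$, while (F2) and (F3) ask them to differ from one another. The error in (F1) has to be small compared with $1/L$, because it will accumulate along paths of length $L$.

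The delicate case of (F2) is $x_i+x_j-x_l$. For it we adapt an idea of \citet{ABV98}, who used the sharp Young inequality to bound the distance between two random points of a unit ball. Below, $|K|$ denotes volume.

\begin{lemma}\label{lem:young}
Let $K\subset\R^m$ be a convex body, not necessarily symmetric. If $U_1,U_2,U_3$ are independent and uniform in $K$, then $\Pr[U_1+U_2-U_3\in\frac43K]\le0.96^m$.
\end{lemma}

\begin{proof}
The sharp Young inequality \citep{Beckner75,BL76} states, for these exponents, that $\|f*g\|_2\le(16/27)^{m/4}\|f\|_{4/3}\|g\|_{4/3}$ on $\R^m$. The probability equals $|K|^{-3}\langle1_K*1_K,\,1_K*1_{\frac43K}\rangle$. By Cauchy--Schwarz it is at most
\[
(16/27)^{m/2}(4/3)^{3m/4}=(2^{14}/3^9)^{m/4}\le0.96^m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:frame}
For every $\xi\in(0,1)$ there are $\gamma,C_0>0$, depending only on $\xi$, with the following property. If $n\ge2$ and $X$ has dimension $d\ge C_0\log n$, then for every unit vector $u\in X$ there is a $(u,\xi,L,\gamma)$-frame of $n$ vectors, for some odd $L\in[3,1/\gamma]$.
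\end{lemma}

\begin{proof}
Choose a functional $g$ with $\|g\|_*=g(u)=1$. Let $H=\ker g$, let $B_H$ be its unit ball, and put $m=d-1$. Note that $\|u+v\|\ge1$ for $v\in H$. For $0<t\le1$ define
\[
K_t=\{v\in H:\|u+v\|\le1+t\},\qquad r(t)=(|K_t|/|B_H|)^{1/m}.
\]
Since $tB_H\subseteq K_t\subseteq3B_H$, we have $t\le r(t)\le3$.

\emph{Step 1: choosing the slice.} Let $\beta=\xi/264$ and $t_j=(\frac34(1-\beta))^j$. Let $J$ be the least integer with $(1+\beta)^J\ge1/\beta$. We claim that for some $t\in\{t_0,\dots,t_J\}$, a uniform $U\in K_t$ satisfies
\begin{equation}\label{eq:scale}
\Pr\big[\,\|u+\tfrac34U\|<1+\tfrac34t-\beta r(t)\,\big]\le(1-\beta^2)^m .
\end{equation}
Suppose first that $r(t_{j+1})/t_{j+1}>(1+\beta)\,r(t_j)/t_j$ for all $j<J$. Then $\beta r(t_J)\ge t_J$, and for $t=t_J$ the event is empty. Otherwise some $j<J$ has $r(t_{j+1})\le\frac34(1-\beta^2)r(t_j)$, and we take $t=t_j$. Because $\frac34t-\beta r(t)\le t_{j+1}$, the event implies $U\in\frac43K_{t_{j+1}}$. Comparing volumes proves \eqref{eq:scale}.

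Fix this $t$ and write $r=r(t)$. Let $L$ be the least odd integer with $L\ge60/r$, so that $20\le L\le66/r$. Put $\gamma=t_J/80$. Then $\gamma\le1/L$ and $5\gamma\le t/16$.

\emph{Step 2: sampling.} Draw $32Ln$ independent uniform points $U_i\in K_t$ and put $Y_i=u+\frac34U_i$. By convexity, $1\le\|Y_i\|\le1+\frac34t$. We want the following to hold:
\begin{enumerate}
\item[(i)] $\|Y_i\|\ge1+\frac34t-\beta r$ for all $i$;
\item[(ii)] $\|\sum z_iY_i\|>1+t$ for all $z\in\mathbb Z^{32Ln}$ as in (F2);
\item[(iii)] $\|\sum z_iY_i\|\ge\frac r2\|z\|_\infty$ for all $z\in\mathbb Z^{32Ln}$ as in (F3).
\end{enumerate}
Each condition in (i) is covered by \eqref{eq:scale}. A condition in (ii) fails exactly when $\sum z_iU_i\in\frac43K_t$. If some $|z_i|\ge2$, we condition on the other samples and compare volumes, which bounds the probability by $(2/3)^m$. Otherwise the nonzero entries of $z$ are $1,1,-1$, and Lemma~\ref{lem:young} applies. For (iii) with $z\ne0$, choose $i$ with $|z_i|=\|z\|_\infty$ and condition on the other samples. Failure puts $U_i$ in a fixed translate of $\frac{2r}3B_H$, which has probability at most $(2/3)^m$.

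There are at most $32Ln+(32Ln)^4(2L+1)^4$ conditions, and $L\le1/\gamma$. If $C_0$ is large enough in terms of $\xi$, some outcome satisfies all of them.

\emph{Step 3: normalizing.} By the pigeonhole principle, $n$ of the norms $\|Y_i\|$ lie in an interval of length $t/(32L)$. Keep these $n$ vectors, let $h$ be the smallest of their norms, and set $x_i=Y_i/\|Y_i\|$. Then $\|hx_i-Y_i\|\le t/(32L)$, so every short $z$ satisfies
\[
\Big\|h\sum z_ix_i-\sum z_iY_i\Big\|\le\frac{t\|z\|_\infty}{8L}\le\frac t8 .
\]
Recall that $h\le1+\frac34t\le2$. For $z$ as in (F2), (ii) gives $h\|\sum z_ix_i\|\ge h+t/8$, which proves (F2). For $z$ as in (F3), (iii) and $t\le r$ give $h\|\sum z_ix_i\|\ge\frac r3\|z\|_\infty$. This proves (F3), since $r/6\ge10/L$. Finally, (i) gives
\[
\|Y_i-\tfrac14u\|=\tfrac34\|u+U_i\|\le\tfrac34(1+t)\le\|Y_i\|-\tfrac14+\beta r .
\]
Dividing by $\|Y_i\|$, we get $\|x_i-s_iu\|\le1-(1-4\beta r)s_i$ for $s_i=1/(4\|Y_i\|)\ge\gamma$. By convexity the same inequality holds for all $s\in[0,s_i]$. As $4\beta r\le\xi/L$, this proves (F1).
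\end{proof}

\subsection{The Clustering Instance}

We fix $\xi$ later, depending only on $q$, and take $\gamma$ from Lemma~\ref{lem:frame}. Put $\tau=\alpha^{1/q}$ and $N=\lceil3/\alpha\rceil$, so that $N\alpha\le4$. For now assume that $\alpha$ is small enough that
\begin{equation}\label{eq:small}
\tau\le\xi\gamma/q\qquad\text{and}\qquad N\gamma^q>17+10\cdot2^q/\gamma .
\end{equation}
Let $x_1,\dots,x_n$ be a $(u,\xi,L,\gamma)$-frame, for a direction $u$ specified below.

Form $G'$ by replacing each edge of $G$ with a path of $L$ edges. Let $k$ be the number of vertices of $G'$ and $\mu=L|E|$ its number of edges, so $k\le2\mu$. Number the vertices on the path from $i$ to $j$ by $0,\dots,L$. The vertex $v$ numbered $s$ gets a \emph{site} $a_v$, and the edge $e$ between $s$ and $s+1$ gets a \emph{link} $b_e$:
\[
a_v=(L-s)x_i+s\,x_j,\qquad b_e=(L-s)x_i+(s+1)x_j .
\]
The difference of any two of these points has a short coefficient vector. For $b_e-a_v$ it is a coordinate vector exactly when $v$ is an endpoint of $e$. The frame properties therefore give:
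\begin{enumerate}
\item[(G1)] $\|b_e-a_v\|=1$ if $v$ is an endpoint of $e$, and $\|b_e-a_v\|\ge1+5\gamma$ otherwise.
\item[(G2)] Distinct sites are at distance at least $10/L\ge10\gamma$.
\item[(G3)] Every ball of radius $2$ contains at most $5L$ links.
\end{enumerate}
To see (G3), note that every link has a coefficient of at least $L/2$. By (F3), links that come from disjoint edges of $G$ are at distance at least $5$. An edge of $G$ meets at most four others.

The data set $\cP$ consists of one copy of each link and a \emph{core} for each vertex $v$ of $G'$. There are two types of instance.

\paragraph{Type A: free centers and $q>1$.}
Let $\omega=1/(q-1)$ and $j_0=\lceil16\cdot2^\omega/(\xi\gamma)\rceil$. Let $(w,y)$ attain $\Lambda(\tau/j_0)$. Since $\Lambda(\tau/j_0)\ge\Lambda(\tau)/j_0^2>0$,
\begin{equation}\label{eq:flat}
\Delta(w,y)\le\tau\|y\|/j_0\qquad\text{and}\qquad\tau\|y\|\ge\Lambda(\tau)/j_0 .
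\end{equation}
Put $u=y/\|y\|$, $M=\lceil(\tau\|y\|)^{1-q}\rceil$ and $\sigma=M^{-\omega}$. Then $\sigma\le\tau\|y\|\le2^\omega\sigma$. The core of $v$ consists of $M\deg(v)$ copies of $a_v$, called \emph{anchors}, and $N$ copies of each of $a_v+\tau w$ and $a_v-\tau w$, called \emph{ballast}. Define
\[
\val(G)=\uncut(G),\qquad\lambda=(q-1)(1-2^{-\omega})\sigma,\qquad Z=2kN\alpha\|w\|^q+\mu-(q-1)\sigma\mu .
\]

\paragraph{Type B: vertex centers, or free centers and $q=1$.}
Let $u$ be any unit vector, $\sigma=\tau$ and $W=\lfloor\tau^{1-q}\rfloor$. The core of $v$ consists of $N+W$ copies of $a_v$ and $N$ copies of $a_v+\tau u$. Define
\[
\val(G)=\vc(G),\qquad\lambda=W\alpha\in[\tau/2,\tau],\qquad Z=kN\alpha+\mu(1-q\tau)+\lambda(L-1)|E|/2 .
\]

In both types, the core of $v$ has at least $N$ points, contains $a_v$, lies within distance $\gamma$ of $a_v$, and costs at most $8$ when served from $a_v$. Placing the centers at the sites shows that
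\begin{equation}\label{eq:opt}
\OPT\le8k+\mu\le17|E|/\gamma .
\end{equation}
The predictor gives label $v$ to the core of $v$, and gives each link the label of an arbitrary endpoint. The next lemma shows that this predictor is accurate for every $G$.

\begin{lemma}\label{lem:structure}
Every solution $C$ of cost at most $\OPT+1$ has exactly one center $c_v$ within distance $2\gamma$ of each site $a_v$. The core of $v$ is served by $c_v$, and each link is served by the center of one of its endpoints. In particular, the predictor has error rate at most $\alpha$ with respect to every optimal clustering.
\end{lemma}

\begin{proof}
Call a site \emph{empty} if no center is within $2\gamma$ of it, and suppose that $h\ge1$ sites are empty. For each other site, choose a \emph{primary} center within $2\gamma$. These are distinct by (G2), so $h$ \emph{surplus} centers remain. Call a site \emph{bad} if it is empty or lies within $4\gamma$ of a surplus center. By (G2), at most $h$ nonempty sites are bad.

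Delete the surplus centers and the primary centers of bad sites, and open $a_v$ at every bad site. This deletes at most $2h$ centers and gives a feasible solution in either variant. We compare the costs.
\begin{itemize}
\item If a site is not bad, its core points are within $3\gamma$ of its primary center and farther than $3\gamma$ from all other centers of $C$. Their cost does not increase.
\item The cores of bad sites now cost at most $16h$ in total. Before the change, the cores of empty sites alone cost at least $hN\gamma^q$.
\item Every link is now within $1+2\gamma\le2$ of a center. Its cost can increase only if a deleted center was within distance $2$ of it. By (G3), the total increase is at most $2h\cdot5L\cdot2^q$.
\end{itemize}
By \eqref{eq:small}, the cost drops by more than $1$, a contradiction. So no site is empty, and each has exactly one center.

A core point is now within $3\gamma$ of its own center and at least $7\gamma$ from the others. By (G1), a link is within $1+2\gamma$ of the centers of its endpoints and at least $1+3\gamma$ from the others. Thus the predicted cluster and the optimal cluster of $v$ each consist of the core and at most three links. The error rate is at most $3/N\le\alpha$.
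\end{proof}

We next describe the combinatorial problem behind each type. For Type B, recall that subdividing an edge twice raises the vertex cover number by exactly one. Hence
\begin{equation}\label{eq:vc}
\vc(G')=\vc(G)+(L-1)|E|/2 .
\end{equation}
For Type A, an assignment of links to endpoints is an orientation of $G'$, with each edge pointing to the vertex that serves its link. Let $\indeg(v)$ be the in-degree, and put
\[
t_v^*=\sigma\Big(\frac{\indeg(v)}{\deg(v)}\Big)^{\omega},\qquad\theta_v=\indeg(v)\Big(1-\Big(\frac{\indeg(v)}{\deg(v)}\Big)^{\omega}\Big).
\]
Differentiation shows that
\begin{equation}\label{eq:slide}
\min_{t\ge0}\big(M\deg(v)\,t^q-q\indeg(v)\,t\big)=-(q-1)\sigma\,(\indeg(v)-\theta_v),
\end{equation}
and that the minimum is attained at $t_v^*$.

\begin{lemma}\label{lem:orient}
The minimum of $\sum_v\theta_v$ over all orientations of $G'$ is $(1-2^{-\omega})\uncut(G)$.
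\end{lemma}

\begin{proof}
Sources and sinks have $\theta_v=0$. Call the other vertices \emph{mixed}. A mixed vertex of degree $2$ has $\theta_v=1-2^{-\omega}$. For degree $3$, the two possible values are $1-3^{-\omega}$ and $2(1-(2/3)^\omega)\ge1-(4/9)^\omega$. Both are at least $1-2^{-\omega}$.

Given an orientation, color the sources red and the sinks blue. No edge between them is monochromatic. Color the mixed vertices one at a time, each with the less frequent color among its colored neighbors. Each creates at most one monochromatic edge. Since $L$ is odd, every monochromatic edge of $G$ has a monochromatic edge on its path. So there are at least $\uncut(G)$ mixed vertices.

Conversely, take an optimal coloring of $G$, and make its red vertices sources and its blue vertices sinks. The path of a bichromatic edge can be oriented alternately, with no mixed vertex. The path of a monochromatic edge can be oriented with exactly one mixed vertex, which is interior and has degree $2$.
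\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
In both types, $\OPT\le Z+\lambda\val(G)+3q\xi\sigma|E|$.
\end{lemma}

\begin{proof}
Let $v$ be an endpoint of $e$ and let $0\le t\le\sigma$. We have $\sigma\le\tau\le\xi\gamma/q$, and $(1-s)^q\le1-qs+q^2s^2$ on $[0,1]$. So (F1) gives
\begin{equation}\label{eq:link}
\|b_e-(a_v+tu)\|^q\le1-qt+q\xi t/L+q^2t^2\le1-qt+2q\xi\sigma/L .
\end{equation}
Over all $\mu$ links, the last term adds up to $2q\xi\sigma|E|$.

Type A. Take an optimal orientation from Lemma~\ref{lem:orient} and the centers $a_v+t_v^*u$. By \eqref{eq:slide} and \eqref{eq:link}, the anchors and links together cost at most
\[
\mu-(q-1)\sigma\mu+\lambda\uncut(G)+2q\xi\sigma|E| .
\]
Since $t_v^*\le\tau\|y\|$, we can write $t_v^*u=\tau sy$ with $s\in[0,1]$. The ballast of $v$ then costs $2N\alpha(\|w\|^q+\Delta(w,sy))$. The defect is even and convex in $s$, so \eqref{eq:flat} gives
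\[
2N\alpha\,\Delta(w,sy)\le8\Delta(w,y)\le8\cdot2^\omega\sigma/j_0\le\xi\gamma\sigma/2 .
\]
Over all $k\le2|E|/\gamma$ cores, this adds at most $\xi\sigma|E|$.

Type B. Let $S$ be a minimum vertex cover of $G'$. Use the center $a_v+\tau u$ for $v\in S$ and $a_v$ for $v\notin S$. These are data points. The cores cost at most $kN\alpha+\lambda|S|$. Now apply \eqref{eq:link} with $t=\tau$, and then \eqref{eq:vc}.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
In both types, $\OPT\ge Z+\lambda\val(G)$.
\end{lemma}

\begin{proof}
Take an optimal solution, apply Lemma~\ref{lem:structure}, and let $t_v=\|c_v-a_v\|\le2\gamma$. By the triangle inequality, a link served by $c_v$ costs at least $(1-t_v)^q\ge1-qt_v$.

Type A. The ballast of $v$ costs at least $2N\alpha\|w\|^q$ by convexity, and its anchors cost $M\deg(v)t_v^q$. Orient each edge toward the vertex that serves its link. By \eqref{eq:slide}, the total cost is at least $Z+(q-1)\sigma\sum_v\theta_v$. Lemma~\ref{lem:orient} finishes this case.

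Type B. By the triangle inequality, the cost is at least
\[
\Psi(t)=\sum_v\big((N+W)t_v^q+N|t_v-\tau|^q\big)+\sum_{vv'\in E(G')}\big(1-q\max(t_v,t_{v'})\big).
\]
With vertex centers we have $t\in\{0,\tau\}^k$, because the only data points within $2\gamma$ of a site are those of its core. With free centers and $q=1$, lowering a coordinate $t_v>\tau$ to $\tau$ does not increase $\Psi$, since $2N+W\ge3$. In that case $\Psi$ is also concave on $[0,\tau]^k$. So in both cases it suffices to bound $\Psi$ on $\{0,\tau\}^k$.

Let $S=\{v:t_v=\tau\}$, and let $\nu$ be the number of edges of $G'$ that $S$ does not cover. Then
\[
\Psi(t)=kN\alpha+\mu(1-q\tau)+\lambda|S|+q\tau\nu .
\]
Since $q\tau\ge\lambda$ and $|S|+\nu\ge\vc(G')$, the claim follows from \eqref{eq:vc}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
For every rational $q\ge1$ there is $c_q>0$ with the following property. Let $(X_d)$ be any efficient family of norms and fix $\alpha\in(0,1/4]$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm that is given a predictor with error rate at most $\alpha$ with respect to an optimal clustering achieves, for all large $d$, the ratio
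\begin{enumerate}
\item[(a)] $1+c_q\,\Lambda_{X_d,q}(\alpha^{1/q})$ with free centers, or
\item[(b)] $1+c_q\,\alpha^{1/q}$ with vertex centers.
\end{enumerate}
This holds even if $d=O_q(\log k)$ and the data points are distinct. For $X_d=\ell_p^d$ with $p\ge1$ rational or infinite, and with no restriction on $d$, (a) and (b) hold unless $\mathrm P=\mathrm{NP}$, with a constant depending on $p$ and $q$.
\end{theorem}

\begin{proof}
\emph{The gap.} In both types, $\lambda\ge\lambda_q\sigma$ for some $\lambda_q\in(0,1)$ that depends only on $q$ and not on $\xi$. Fix $\xi=\kappa\lambda_q/(9q)$. This determines $\gamma$, $C_0$, $j_0$, and a rational $\alpha_0>0$ such that \eqref{eq:small} holds for all $\alpha\le\alpha_0$. We may assume $\alpha\le\alpha_0$. Indeed, the instances for $\alpha_0$ are valid for every larger $\alpha$, and by Lemma~\ref{lem:basic} using them affects only $c_q$.

Given $G$, build the instance in dimension $d=\lceil C_0\log n\rceil=O_q(\log k)$. Put $\varepsilon=\kappa\lambda_q\gamma\sigma/51$, and let $C$ be a $(1+\varepsilon)$-approximate solution. Lemmas~\ref{lem:complete} and~\ref{lem:sound} and inequality \eqref{eq:opt} give
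\[
\val(G)\le\frac{\cost(\cP,C)-Z}{\lambda}\le\val(G)+\frac23\kappa|E| .
\]
So $C$ yields an estimate that is NP-hard to obtain. In Type A, $\sigma\ge2^{-\omega}\Lambda(\tau)/j_0$ by \eqref{eq:flat}. In Type B, $\sigma=\tau\ge\Lambda(\tau)$. Hence $\varepsilon$ is as large as (a) and (b) require. Also $\sigma=\Omega_q(\tau^2)$, so the instance has $O_q(n/\alpha^2)$ points.

\emph{Finite precision.} Moving each data point by at most $\delta$, with vertex centers moving along, changes the $q$-th root of the cost of any solution by at most $2\delta|\cP|$. Take $\delta$ to be a sufficiently small inverse polynomial in $n$. An optimal solution of the perturbed instance then costs at most $\OPT+1$ in the original one, so Lemma~\ref{lem:structure} applies to it. The distance comparisons at the end of that proof have slack at least $\gamma$, so the predictor is still valid. The unused $\kappa|E|/3$ absorbs the errors in the costs, in $Z$ and in $\lambda$. We may thus use distinct rational points with polynomially many bits.

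The frame, the vectors $u$ and $w$, and the numerical parameters depend on $n$ but not on the edges of $G$. We supply them, rounded, as advice of polynomial length. An algorithm as in (a) or (b) would therefore put NP in P/poly.

\emph{The case of $\ell_p$.} Here no advice is needed. For Type A and $1<p<\infty$, use a pair from \eqref{eq:pairs} with defect $O(s^r)$, where $r=\max(2,p,q)$ and $s$ is rational and a small multiple of $(\tau/j_0)^{1/(r-1)}$. This pair satisfies the first inequality of \eqref{eq:flat}. By Lemma~\ref{lem:values}(c), it satisfies the second up to a factor depending on $p$ and $q$. For $p\in\{1,\infty\}$, use an edge of the two-dimensional unit ball. For Type B take $u=\ee_1$. In all cases $u$ is supported on the first two coordinates. Work in dimension $n+2$ and write $\ee_i'=\ee_{i+2}$.

For $p<\infty$, take an odd $L>10$, put $\beta=10/L$, and let
\[
x_i=(1-\beta^p)^{1/p}u+\beta\ee_i' .
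\]
Property (F3) is immediate. For $z$ as in (F2), $\|\sum z_ix_i\|^p=1+\beta^p(\|z\|_p^p-1)\ge1+2\beta^p$. If $p=1$, then $\|x_i-su\|=1-s$ for small $s\ge0$. If $p>1$, the derivative of $\|x_i-su\|$ at $s=0$ is at most $-(1-\beta^p)$, and we choose $L$ so large that $\beta^p<\xi/L$. In both cases (F1) and (F2) hold for some $\gamma\le1/L$ that depends only on $p$ and $\xi$.

For $p=\infty$, take $L=11$, $\gamma=1/11$ and $x_i=u+\frac12\sum_{l=1}^n\ee_l'-\ee_i'$. Properties (F1) and (F3) are immediate. A vector $z$ as in (F2) has an entry $z_l\le-1$, and the corresponding coordinate of $\sum z_ix_i$ is $\frac12-z_l\ge\frac32$. This proves (F2).

All these vectors can be computed to the required precision in deterministic polynomial time.
\end{proof}

An algorithm is free to ignore the labels. Taking $\alpha=1/4$ and using $\Lambda(\tau)\ge\tau^2/9$ therefore gives a statement about clustering without predictions.

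\begin{corollary}\label{cor:apx}
There is an absolute $\varepsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient family of norms admits a polynomial-time $(1+\varepsilon_0)$-approximation for $k$-means or for $k$-median. This holds for free centers and for vertex centers, already in dimension $O(\log k)$.
\end{corollary}

\end{document}
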